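# Nonparametric Identification of Independent Factor Models with Heterogeneous Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study models in which one measurement is a noisy sum of $K$ independent factors and the other measurements are polynomials in these factors. The coefficients of the polynomials vary across individuals, independently of the factors and the noise, and all moments are finite. We show that two measurements generically identify such a model, however large $K$ is. Suppose that the cumulant generating functions of the factors satisfy no joint algebraic differential equation, and that the coefficients satisfy three rank conditions. Then, among all models with at most $K$ factors, the data determine every moment of the factors, of the noise, and of the response at each factor value. In the linear model with two measurements, this gives the joint distribution of the individual loadings whenever the response distributions are determined by their moments. Any finite set of the identified moments is root-$N$ estimable at almost every parameter value. For linear models with fewer factors than measurements, we give a closed-form estimator under separate rank conditions. Finally, under the same assumption on the factors, heterogeneous loadings cannot be imitated by any number of factors with common loadings.

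**JEL codes:** C14, C38.

**Keywords:** factor models, independent component analysis, random coefficients, measurement error.

## 1 Introduction

The subject of this paper is the factor model

$$D=X_1+\dots+X_K+U,\qquad Z=A+BX. \tag{1}$$

Only the $L$ measurements $Y=(D,Z)\in\mathbb R\times\mathbb R^{L-1}$ are observed. The factors $X_1,\dots,X_K$, the error $U$ and the pair $(A,B)$ are mutually independent. Both the intercept $A$ and the matrix of loadings $B$ are random, with an unknown joint distribution. More generally, we allow $Z=G(X)$, where $G$ is a polynomial map with random coefficients.

When $B$ is constant and $A$ has independent components, (1) is the model of Bonhomme and Robin (2005, hereafter BR), with the first row of loadings normalized to one. BR show that non-normality identifies the directions of the loadings. They identify the latent distributions under a rank condition which requires $K\le L(L-1)/2$. They also prove that this condition is necessary when the latent variables have normal components. Two measurements then allow for one factor.

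This theory requires every individual to have the same loadings, and BR's own application shows what is at stake. They find a second factor in the relation between schooling and wages, and read it as heterogeneity in what schooling measures. They observe, in their footnote 15, that much of the literature stresses heterogeneity in the *returns* to schooling instead, with very different policy implications. Can data tell these explanations apart? Is anything identified if both are true?

We answer both questions positively, for generic factor distributions with finite moments. The role of non-normality is played by *differential independence*: the cumulant generating functions of the factors must satisfy no joint algebraic differential equation.

The main result is Theorem 6. Under differential independence and three generic rank conditions on $G$, all moments of the factors, of $U$, and of $G(x)$ for every $x$ are identified among models with at most $K$ factors. There is no restriction linking $K$ to $L$. In model (1) with $L=2$, one bivariate distribution thus determines $K+1$ univariate distributions and one $(K+1)$-variate distribution, provided that their tails are light enough for moments to characterize them. Heterogeneous loadings enlarge the model, and yet they remove the bound $L(L-1)/2$.

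The paper is related to three lines of work.

The first concerns linear structures with fixed coefficients: Reiersøl (1950), Kotlarski (1967), Kagan, Linnik and Rao (1973), Székely and Rao (2000), and Bonhomme and Robin (2009, 2010). Wang and Seigal (2024) and Forré (2026) are recent contributions on the side of independent component analysis. These arguments use the fact that the cumulant generating function of $Y$ is a finite sum of functions of linear forms. With random loadings this structure is lost.

The second concerns measurement error without side information. Schennach and Hu (2013) identify a nonparametric regression on one mismeasured regressor, with an additive independent error, outside a parametric family of exceptions. Ben-Moshe, D'Haultfœuille and Lewbel (2017) use correctly measured covariates. Ben-Moshe (2020) treats several regressors with constant slopes, and points to the nonlinear multivariate case as unresolved. Gassiat, Le Corff and Lehéricy (2022) separate a signal with lighter than Gaussian tails from a noise with two independent blocks. Their theorem recovers the distribution of the signal, but does not split it into factors and random loadings.

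The third concerns random coefficients. Their distribution is identified from variation in observed regressors (Beran and Hall, 1992; Hoderlein, Klemelä and Mammen, 2010). In psychometrics, Ansari, Jedidi and Dube (2002) estimate parametric models with individual loadings, and Kelderman and Molenaar (2007) show that standard factor analysis is largely insensitive to such heterogeneity. To our knowledge, no earlier result identifies unknown distributions of both the factors and their random coefficients from two measurements.

Our starting equations extend the one used by Li and Vuong (1998) and BR from the first moment of $Z$ to all its moments. We analyze them with differential algebra (Kolchin, 1973), a tool that Ljung and Glad (1994) applied to the identification of parametric dynamic systems.

Section 2 gives the identification results, together with counterexamples. Section 3 deals with estimation, and Section 4 returns to the schooling question. Section 5 concludes. All proofs are in Section 6.

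## 2 Identification of heterogeneous independent factor models

**Definition 1** *(Heterogeneous independent factor models)* A representation of $Y=(D,Z)$, of degree $q\ge1$ and with $K$ factors, is a triple $(G,X,U)$ such that $D=X_1+\dots+X_K+U$, $Z=G(X)$, and:

- (i) $G:\mathbb R^K\to\mathbb R^{L-1}$ is a random polynomial map of degree at most $q$;
- (ii) $X_1,\dots,X_K$, $U$ and $G$ are mutually independent, and $\mathbb EX=0$;
- (iii) $X$, $U$ and the coefficients of $G$ have finite moments of all orders.

Centering $X$ is a normalization. The coefficients of $G$, which include the errors in $Z$, may depend on each other in any way. When $q=1$ we write $G(x)=A+Bx$, and $B_k$ is the $k$th column of $B$.

Let $\kappa_{k,i}$ be the $i$th cumulant of $X_k$. The derivative of its cumulant generating function is

$$u_k(t)=\sum_{i\ge2}\kappa_{k,i}\frac{t^{i-1}}{(i-1)!}.$$

We treat $u_k$ as a formal power series, so convergence is not needed.

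A *differential polynomial* is a polynomial in indeterminates $y_k,y_k',y_k'',\dots$, for $k=1,\dots,K$. Its *order* is that of the highest derivative it contains. It is differentiated by the chain rule, with $(y_k^{(i)})'=y_k^{(i+1)}$.

**Assumption 2** *(Differential independence)* No nonzero differential polynomial with real coefficients vanishes at $u=(u_1,\dots,u_K)$.

Non-normality excludes the single equation $u_k''=0$. Assumption 2 is much stronger. It also excludes gamma factors, factors with finite support, and pairs of identically distributed factors. It is nevertheless generic (Proposition 5), and non-normality alone would not suffice (Theorem 8).

**Definition 3** *(Semiparametric identification)* A representation with $K$ factors is identified if the following holds. Every representation $(\tilde G,\tilde X,\tilde U)$ of the same distribution, of any degree and with at most $K$ factors, has exactly $K$ factors and satisfies, after they are relabeled,

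$$\tilde X\overset d=X,\qquad \tilde U\overset d=U,\qquad \tilde G(x)\overset d=G(x)\quad\text{for all }x\in\mathbb R^K.$$

The competing representation is subject only to Definition 1. Some bound on its number of factors is needed, since $U$ can be counted as a factor.

Identification yields the joint distribution of $(X,U,Y)$, which is what one would learn by observing the factors. When $q=1$ and $L=2$, it yields the joint distribution of $(A,B_1,\dots,B_K)$, by the Cramér–Wold device.

### 2.1 Identifying restrictions

For a nonzero multi-index $\alpha\in\mathbb N^{L-1}$, let

$$\mu_\alpha(x)=\mathbb E[G(x)^\alpha].$$

This is a polynomial of degree at most $n_\alpha=q|\alpha|$. We denote by $\pi_\alpha$ its homogeneous part of degree $n_\alpha$. We write $e_k$ for the $k$th unit vector, $\partial_k=\partial/\partial x_k$, and $\partial_c=\sum_kc_k\partial_k$.

To a polynomial $f(x)$ we associate the differential polynomial

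$$\langle f\rangle=f(\partial_\xi)\exp\Big(\sum_{k}\sum_{i\ge1}y_k^{(i-1)}\frac{\xi_k^i}{i!}\Big)\Big|_{\xi=0}.$$

It is the expectation of $f$ at independent variables, the $k$th of which has cumulants $y_k,y_k',y_k'',\dots$. For example, $\langle x_k\rangle=y_k$ and $\langle x_k^2\rangle=y_k^2+y_k'$. The definition gives

$$\frac{\partial\langle f\rangle}{\partial y_k^{(i-1)}}=\frac{\langle\partial_k^if\rangle}{i!},\qquad \langle f\rangle\big|_{y'=y''=\dots=0}=f(y). \tag{2}$$

In particular, the linear map $f\mapsto\langle f\rangle$ is injective.

Weighting by $e^{tD}$ keeps the factors independent and changes the cumulants of $X_k$ into $u_k(t),u_k'(t),\dots$. Hence, as formal series,

$$R_\alpha(t)\equiv\frac{\mathbb E[Z^\alpha e^{tD}]}{\mathbb E[e^{tD}]}=\langle\mu_\alpha\rangle(u). \tag{3}$$

The error $U$ has dropped out. The coefficient of $t^j$ in $R_\alpha$ is a function of the moments of $Y$ of order at most $|\alpha|+j$. So (3) is a system of nonlinear differential equations with an observed left-hand side, in which both the solution $u$ and the coefficients are unknown.

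### 2.2 Rank conditions

Let $\pi(x)$ denote the sequence $(\pi_\alpha(x))_\alpha$, and let $\mathcal V$ be the span of $\pi(e_1),\dots,\pi(e_K)$.

**Assumption 4** *(Rank conditions)*

- (R1) The sequences $\pi(e_1),\dots,\pi(e_K)$ are linearly independent.
- (R2) For every $c\ne0$ there is an $l$ such that $(\partial_c\pi)(e_l)\notin\mathcal V$.
- (R3) For every $c\ne0$ and every $k$ there is an $\alpha$ such that $\partial_c\partial_k\prod_{l\ne k}(\partial_k-\partial_l)\mu_\alpha\ne0$.

Conditions (R1) and (R2) together say that the linear system

$$(\partial_c\pi_\alpha)(e_l)=\sum_ka_{kl}\,\pi_\alpha(e_k)\qquad\text{for all }\alpha,l$$

has no nonzero solution $(c,a)$. Condition (R3) concerns $K$ linear systems in $c$. We say that Assumption 4 holds *at order $r$* if the equations with $|\alpha|\le r$ suffice. Since there are finitely many unknowns, the assumption holds if and only if it holds at some order.

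The sequence $\pi(e_k)$ lists the moments of the coefficient of $x_k^q$. For $q=1$ and constant $B$, (R1) says that the columns of $B$ are distinct and nonzero.

**Proposition 5** *(Scope of the assumptions)*

- (i) Assumption 2 holds if the cumulants $\kappa_{k,i}$, $i\ge2$, are algebraically independent over $\mathbb Q$. It therefore holds almost surely under any prior for which every finite set of these cumulants has a density. Any factor distributions can be made to satisfy it by adding independent variables of arbitrarily small variance.
- (ii) Assumption 2 holds if the factors are centered logarithms of gamma variables whose shape parameters are distinct modulo one.
- (iii) For all $K$, $q$ and $L\ge2$ there is an $r$ such that Assumption 4 holds at order $r$, unless the moments of the coefficients of $G$ lie in a proper algebraic set.
- (iv) Let $q=1$. Suppose that $B$ is jointly normal or takes finitely many values, that its columns are almost surely distinct and nonzero, and that (R1) holds. Then Assumption 4 holds if and only if $\mathbb E[B^TB]$ is nonsingular.

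Part (iv) shows why heterogeneity helps. For constant loadings, $B^TB$ has rank at most $L-1$. For random loadings, its expectation can have any rank.

### 2.3 Semiparametric identification

**Theorem 6** *(Sufficient conditions for identification)* Let $L\ge2$, and let $(G,X,U)$ be a representation with $K$ factors that satisfies Assumptions 2 and 4. Let $(\tilde G,\tilde X,\tilde U)$ be a representation of any degree, with $\tilde K\le K$ factors, whose measurements have the same moments. Then $\tilde K=K$ and, after relabeling, $\tilde X$, $\tilde U$ and each $\tilde G(x)$ have the same moments as $X$, $U$ and $G(x)$.

Consequently, $(G,X,U)$ is identified if the distributions of the $X_k$, of $U$ and of each $G(x)$ are determined by their moments.

The last condition holds, for instance, if $X$, $U$ and the coefficients of $G$ have moment generating functions near zero. Characteristic functions may vanish.

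The proof rests on the fact that system (3) can be solved for $u$ without any integration.

**Lemma 7** Let $\mu_\alpha$ be polynomials of degree at most $n_\alpha$ over a field $\mathbb K$ of characteristic zero, satisfying (R1) and (R2) over $\mathbb K$. Then each $y_k$ is a rational function of finitely many of the $\langle\mu_\alpha\rangle$ and their derivatives.

For an example, let $K=1$ and $Z=BX$, where $B=\pm1$ with equal probabilities. Then $R_1=0$, so the conditional mean carries no information. The equation $R_2=u'+u^2$ has a one-parameter family of solutions. But

$$u=\frac{R_4-R_2''-R_2^2}{2R_2'}.$$

The rational function in Lemma 7 depends on the unknown distribution of $G$, so the lemma is not yet an identification result. It does imply that $u$ is a rational function of any competing $\tilde u$ and its derivatives. Comparing highest derivatives shows that this function is linear, and (R3) shows that it is a permutation.

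We next examine what happens when the assumptions fail.

**Theorem 8** *(Failures of identification)* Let $q=1$.

- (i) Suppose that $B$ is bounded and $\mathbb E[B^TB]$ is singular. Suppose also that each of $X_1,\dots,X_K,U$ has an independent nondegenerate normal summand, and that $A=A_0+\eta$, where $\eta\sim N(0,\sigma^2I)$ is independent of $(A_0,B)$ and $\sigma>0$. Then the representation is not identified.
- (ii) None of Assumption 2, (R2) and (R3) can be removed from Theorem 6. For each of them there is an unidentified representation, with $L=2$ and non-normal factors, that satisfies all the other hypotheses.

Part (i) adapts Theorem 9 of BR. The counterexample for (R2) is of a different kind: a uniformly distributed loading can destroy identification even for differentially independent factors. We do not know whether (R1) can be weakened.

### 2.4 Parametric identification

Assumption 2 involves all cumulants. For a finite list of parameters, one polynomial inequality in finitely many cumulants is enough.

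**Theorem 9** *(Parametric identification of finite order)* For all $K,L,q,r$ there is an integer $p\ge qr$ with the following property. For every $G$ of degree $q$ satisfying Assumption 4 at order $r$, there is a nonzero polynomial $\Delta$ in the cumulants $(\kappa_{k,i})_{k\le K,\,2\le i\le p}$ such that, whenever $\Delta\ne0$:

- (i) any representation of degree $q$ with at most $K$ factors that matches the moments of $Y$ up to order $p$ has $K$ factors and, after relabeling, matches the moments of the $X_k$, of $U$ and of each $G(x)$ up to order $r$;
- (ii) if it matches all moments of $Y$, then it matches all moments of $X$ and $U$.

The proof is by compactness and gives no value for $p$. When $q=1$ and $K\le L-1$, a constructive argument is available, which uses only the first two powers of $Z$. Define

$$v_k(t)=\frac{\mathbb E[X_ke^{\mathrm itX_k}]}{\mathbb E[e^{\mathrm itX_k}]},\qquad t\in\mathbb R.$$

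**Theorem 10** *(Constructive identification when $K\le L-1$)* Let $q=1$, and require only finite second moments in Definition 1. Assume that the characteristic function of $D$ does not vanish, and that:

- (i) $\mathbb EB$ has rank $K$;
- (ii) the map $S\mapsto\mathbb E[BSB^T]$ is injective on symmetric $K\times K$ matrices;
- (iii) the functions $1$, $v_k$, $v_kv_l$ $(k\le l)$ and $-\mathrm iv_k'$ are linearly independent over $\mathbb R$.

Then, among linear representations with at most $K$ factors and up to labels, the distribution of $Y$ determines the distributions of $X$ and $U$, and the mean and variance matrix of $A+Bx$ for every $x$.

For $K=1$, conditions (i) and (ii) reduce to $\mathbb EB\ne0$. For nondegenerate $X$, condition (iii) fails exactly when $-\mathrm iv'$ is a polynomial of degree at most two in $v$. In that case $v$ is analytic, and $X$ generates an exponential family with a quadratic variance function. By Morris (1982), $X$ is then an affine image of a normal, Poisson, gamma, binomial, negative binomial or generalized hyperbolic secant variable.

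Outside these six families, the theorem applies. The joint distribution of $(X,Z)$ then follows by dividing the characteristic function of $Y$ by that of $U$. This extends Reiersøl's sufficient condition to a random slope.

## 3 Estimation of heterogeneous independent factor models

We observe $N$ independent draws of $Y$, and take $K$ and $q$ as given.

### 3.1 Estimation when $K\le L-1$

Assume the conditions of Theorem 10. Let $J$ be a matrix such that $M=J\,\mathbb EB$ is square and invertible, and define

$$r_1(t)=\frac{\mathbb E[Ze^{\mathrm itD}]}{\mathbb E[e^{\mathrm itD}]},\qquad r_2(t)=\frac{\mathbb E[ZZ^Te^{\mathrm itD}]}{\mathbb E[e^{\mathrm itD}]},\qquad a(t)=J\big(r_1(t)-r_1(0)\big).$$

As in (3), $r_1=\mathbb EA+(\mathbb EB)v$. Hence $a=Mv$, and

$$r_2=Q_0+Q_1(a)+Q_2(aa^T)+P(-\mathrm ia'). \tag{4}$$

Here $Q_0=\mathbb E[AA^T]$, and $Q_1,Q_2,P$ are real linear maps, with

$$Q_2(S)=\mathbb E[BM^{-1}SM^{-T}B^T],\qquad P(x)=\mathbb E[B\operatorname{diag}(M^{-1}x)B^T].$$

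If $Q_2^-$ is the least squares left inverse of $Q_2$, then

$$W(x)\equiv Q_2^-P(x)=M\operatorname{diag}(M^{-1}x)M^T. \tag{5}$$

The distribution of the loadings has disappeared from (5), apart from its mean. What remains is a joint diagonalization problem, as in Cardoso and Souloumiac (1993) and BR.

Choose finitely many frequencies at which the regressors in (4) have full rank. Such frequencies exist by (iii). Choose also an $x$ for which the ratios $(M^{-1}x)_k/\operatorname{Var}X_k$ are distinct. Almost every $J$ and $x$ will do. Replace expectations by sample means and proceed as follows.

1. Estimate (4) by least squares, stacking real and imaginary parts, and compute $W$.
2. Set $x_0=-\mathrm ia'(0)$, and compute the unit eigenvectors $b$ of $W(x)W(x_0)^{-1}$.
3. Take the vectors $(b^TW(b)b)\,b$ as the columns of $M$.
4. Estimate the factor variances by $M^{-1}x_0$, and $(\mathbb EA,\mathbb EB)$ by regressing $r_1$ on $1$ and $M^{-1}a$.
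5. Estimate $\mathbb E[G(z)G(z)^T]$ by $Q_0+Q_1(Mz)+Q_2(Mzz^TM^T)$.

With $K=1$, $L=2$ and $J=1$, this reduces to $\mathbb EB=P/Q_2$ and $\mathbb EB^2=P^2/Q_2$.

### 3.2 Asymptotic properties

For general $K$, $L$ and $q$, take $r\ge2$ at least as large as in Proposition 5(iii), and take $p$ from Theorem 9.

Let $\theta$ collect the cumulants of the factors of orders $2$ to $qp$, the moments of $U$ up to order $p$, and the joint moments of the coefficients of $G$ up to order $p$. Let $\Theta$ be the set of possible values of $\theta$. It has nonempty interior.

Let $\tau(\theta)$ collect the moments of the $X_k$ and $U$ up to order $r$, and the coefficients of $\mu_\alpha$ for $|\alpha|\le r$. Factors are ordered by increasing variance.

**Theorem 11** *(Root-$N$ estimation)*

- (i) Under the conditions of Theorem 10 and $\mathbb E|Y|^4<\infty$, the estimators of Section 3.1 are, up to labels, root-$N$ consistent and asymptotically normal.
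- (ii) For all $K$, $q$ and $L\ge2$, there is an estimator of $\tau(\theta)$, based on sample moments of order at most $p$, that is root-$N$ consistent and asymptotically normal for Lebesgue almost every $\theta\in\Theta$.

Both statements are pointwise, and the limiting variance may be singular.

## 4 Application: heterogeneous returns or heterogeneous schooling?

Let $D$ be measured schooling and $Z$ the log wage. Heterogeneous schooling means that $K>1$. Heterogeneous returns mean that $B$ is random. With $q=2$, returns may also depend on the components of schooling. This allows for selection on gains, a case usually handled with instruments (Heckman and Vytlacil, 1998).

The distinction matters for estimators based on higher moments. Let $K=q=1$, center $D$ and $Z$, and suppose that $\mathbb EB\ne0$ and $\mathbb EX^3\ne0$. The classical third-moment estimator of the return converges to

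$$\frac{\mathbb E[Z^2D]}{\mathbb E[ZD^2]}=\mathbb EB+\frac{\operatorname{Var}B}{\mathbb EB}+\frac{2\operatorname{Cov}(A,B)\operatorname{Var}X}{\mathbb EB\;\mathbb EX^3}.$$

If the return is random and uncorrelated with the intercept, a positive mean return is overstated.

Theorem 6 separates the two kinds of heterogeneity given a bound on the number of factors. One might still suspect that sufficiently many factors with common loadings could reproduce heterogeneous returns. The next result rules this out, with no rank condition.

**Theorem 12** *(Additional factors cannot replace heterogeneous loadings)* Let $(G,X,U)$ satisfy Assumption 2. Suppose that $Y$ is distributed as $\lambda_0+\sum_{j=1}^J\lambda_jS_j$, with constant vectors $\lambda_j$ and independent scalar variables $S_j$, for some finite $J$. Then $G(x)-G(0)$ is almost surely a nonrandom linear function of $x$.

## 5 Conclusion

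In a generic independent factor model, only one measurement needs to have common loadings. The others can be nonlinear and specific to each individual. For generic heterogeneity of this kind, one such measurement is enough for any number of factors.

Two questions remain open. The first is whether (R1) can be relaxed to cover identically distributed columns of $B$. The second is how the order $p$ in Theorem 9 grows with $K$. Since high-order moments are imprecisely estimated, the answer will decide how many factors can be recovered in practice.

## 6 Proofs

Throughout, $\mathbb K$ is a field of characteristic zero. Series in $\mathbb K[[t]]$ are called differentially independent if no nonzero differential polynomial over $\mathbb K$ vanishes at them. Fields other than $\mathbb R$ are needed only for Theorem 9.

### 6.1 Proof of Proposition 5

**Lemma 13** If the coefficients of $t,t^2,\dots$ in $u_1,\dots,u_K\in t\mathbb K[[t]]$ are algebraically independent over $\mathbb Q$, then these series are differentially independent.

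**Proof.** Suppose not, and let $F\ne0$ have minimal total degree subject to $F(u)=0$. Choose $k$ such that $F$ involves $y_k$ or one of its derivatives. By minimality, the nonzero partial derivatives of $F$ do not vanish at $u$. Hence

$$\sum_j\frac{\partial F}{\partial y_k^{(j)}}(u)\,\delta^{(j)}=0$$

is a nontrivial linear differential equation. Its solutions $\delta\in\mathbb K[[t]]$ form a finite-dimensional space over $\mathbb K$.

Let $\mathbb K_0$ be the field generated by the coefficients of $F$ and of the $u_l$, $l\ne k$. Since $F$ has finitely many coefficients, some infinite set of coefficients of $u_k$ is algebraically independent over $\mathbb K_0$. For each member of this set, there is a derivation $\mathfrak d$ of $\mathbb K$ that sends it to one and vanishes on $\mathbb K_0$ and on the other members.

Apply $\mathfrak d$ coefficient by coefficient to $F(u)=0$. This shows that $\mathfrak du_k$ solves the linear equation. These infinitely many solutions are linearly independent, a contradiction. ∎

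*Part (i).* The first claim is Lemma 13. The second follows because there are countably many rational polynomials, and each nonzero one vanishes on a null set.

For the third, add to $X_k$ the variable

$$V_k=\sum_{j\ge1}\omega_{kj}(N_{kj}-1), \tag{6}$$

where the $N_{kj}$ are independent Poisson variables with mean one. This adds $\sum_j\omega_{kj}^i$ to $\kappa_{k,i}$. Draw the constants $\omega_{kj}$ independently and uniformly from $[0,\varepsilon2^{-j}]$. The Jacobian of the power sums of orders $2,\dots,p$ with respect to $\omega_{k1},\dots,\omega_{k,p-1}$ is a nonzero multiple of $\prod_j\omega_{kj}$ times a Vandermonde determinant. So every finite set of cumulants has a density, and almost every draw satisfies Assumption 2.

*Part (ii).* We use the following theorem (Hardouin and Singer, 2008, Section 3). Suppose that meromorphic functions $z_k$ satisfy $z_k(t+1)-z_k(t)=b_k(t)$ with $b_k$ rational, and are differentially dependent over $\mathbb C$. Then a nontrivial linear combination, with constant coefficients, of the $b_k$ and their derivatives equals $g(t+1)-g(t)$ for some rational $g$.

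With shape parameters $s_k$, we have $u_k(t)=\psi(s_k+t)-\psi(s_k)$, where $\psi$ is the digamma function. So $b_k=1/(t+s_k)$. A nontrivial combination has exactly one pole in some class $-s_k+\mathbb Z$. But $g(t+1)-g(t)$ has either no pole or at least two in each class.

*Part (iii).* The rank conditions require that certain minors, which are polynomials in the moments, do not vanish. It is therefore enough to give one example. Adding measurements only adds equations, so we may take $L=2$.

Let $G(x)=\sum_kC_kx_k^q$, with $C_k$ independent and uniform on $\{2k-1,2k\}$. Then $\pi_n(e_k)=\mathbb EC_k^n$, and (R1) holds.

Next, $(\partial_c\pi_n)(e_l)=n\,\mathbb E[C_l^{n-1}\partial_cG(e_l)]$. This is $n$ times a combination of geometric sequences, so it belongs to $\mathcal V$ only if $\mathbb E[\partial_cG(e_l)\mid C_l]=0$. That conditional expectation is $qc_lC_l$ plus a constant, which forces $c_l=0$. Thus (R2) holds.

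For $q=1$, (R3) follows from part (iv). For $q\ge2$, suppose that one of the operators in (R3) annihilates every $\mu_n$. It then annihilates $\mathbb Ee^{G(x)}=\prod_kf_k(x_k)$, where $f_k(z)=\mathbb Ee^{C_kz^q}$. Each $f_k$ grows faster than exponentially, so it solves no linear differential equation with constant coefficients. The products $\prod_kf_k^{(i_k)}(x_k)$ are therefore linearly independent, a contradiction.

*Part (iv).* If $Bc=0$ almost surely for some $c\ne0$, then $\partial_c\mu_\alpha=0$ and Assumption 4 fails. Suppose now that there is no such $c$.

The exponential generating functions of $\pi(e_k)$ and $(\partial_c\pi)(e_l)$ are

$$\mathbb Ee^{w^TB_k}-1\qquad\text{and}\qquad\mathbb E[(w^TBc)e^{w^TB_l}].$$

In both cases considered, these are finite combinations of functions $e^{f(w)}$, with $f$ a polynomial and $f(0)=0$. In the first function the coefficients are constants. In the second they are polynomials that vanish at zero. Distinct exponentials of this type are linearly independent over the polynomials. Hence $(\partial_c\pi)(e_l)\in\mathcal V$ forces the second function to vanish.

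If this happens for all $l$, the terms of degree two give $\mathbb E[(w^TBc)(w^TB_l)]=0$ for all $l$ and $w$. Summing with weights $c_l$ gives $Bc=0$ almost surely, so $c=0$. This proves (R2).

Let $F(\partial)$ be an operator in (R3), and suppose that it annihilates every $\mu_\alpha$, hence every $\pi_\alpha$. Applying it to $\mathbb E(w^TBx)^{n+K+1}$ gives $\mathbb E[F(B^Tw)(w^TBx)^n]=0$ for all $n,x,w$. So $F(B^Tw)$ is orthogonal to all polynomials in $B^Tw$, including itself. Thus, almost surely,

$$(w^TBc)(w^TB_k)\prod_{l\ne k}w^T(B_k-B_l)=0\quad\text{for all }w.$$

This again forces $Bc=0$ almost surely, a contradiction. ∎

### 6.2 Proof of Lemma 7

Let $\mathcal F$ be the field of rational functions over $\mathbb K$ in the $y_k^{(i)}$. Let $\mathcal E$ be the subfield generated over $\mathbb K$ by the $P_\alpha=\langle\mu_\alpha\rangle$ and their derivatives. We must show that $y_k\in\mathcal E$. Write $[j]$ for any differential polynomial of order at most $j$.

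*Step 1: the two highest derivatives.* Let $n=n_\alpha$. By (2), $P_\alpha$ has order at most $n-1$, and

$$\frac{\partial P_\alpha}{\partial y_k^{(n-1)}}=\pi_\alpha(e_k).$$

If $n\ge2$, then (2) also gives

$$\ell_{\alpha l}(y)\equiv\frac{\partial P_\alpha}{\partial y_l^{(n-2)}}=\frac{(\partial_l^{n-1}\mu_\alpha)(y)}{(n-1)!}.$$

This is an affine function of $y=(y_1,\dots,y_K)$. Its linear part, evaluated at $c$, is the coefficient of $z^{n-1}$ in $\pi_\alpha(c+ze_l)$, which is $(\partial_c\pi_\alpha)(e_l)$. If $n=1$, set $\ell_{\alpha l}=0$.

For any differential polynomial $F$,

$$\frac{\partial F'}{\partial y_k^{(i)}}=\Big(\frac{\partial F}{\partial y_k^{(i)}}\Big)'+\frac{\partial F}{\partial y_k^{(i-1)}},$$

where the last term is absent for $i=0$. Since $\pi_\alpha(e_k)$ is constant, induction gives, for $h\ge\max(n,3)$,

$$P_\alpha^{(h-n)}=\sum_k\pi_\alpha(e_k)\,y_k^{(h-1)}+\sum_l\ell_{\alpha l}(y)\,y_l^{(h-2)}+[h-3]. \tag{7}$$

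*Step 2: a change of variables.* By (R1), there are $K$ multi-indices for which the matrix $(\pi_\alpha(e_k))$ is invertible. Let $m\ge3$ be at least as large as their $n_\alpha$. Linear combinations of (7) with $h=m$ give $T_1,\dots,T_K\in\mathcal E$ such that, for all $j\ge0$,

$$T_k^{(j)}=y_k^{(m-1+j)}+\sum_lb_{kl}(y)\,y_l^{(m-2+j)}+[m-3+j]. \tag{8}$$

The functions $b_{kl}$ are affine and do not depend on $j$.

System (8) is triangular. Hence the variables

$$y_k^{(i)}\ \ (0\le i\le m-2),\qquad T_k^{(j)}\ \ (j\ge0) \tag{9}$$

are algebraically independent and generate $\mathcal F$. In these variables, a differential polynomial of order less than $m-1+j$ does not involve $T^{(j)}$.

*Step 3: derivations that preserve $\mathcal E$.* Let $\mathcal E_0\subset\mathcal E$ be generated over $\mathbb K$ by all the $T_k^{(j)}$. By (9), $\mathcal F$ is finitely generated over $\mathcal E_0$. An intermediate field of a finitely generated extension is finitely generated. Therefore $\mathcal E=\mathcal E_0(f_1,\dots,f_s)$ for some $f_1,\dots,f_s$.

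These elements involve only finitely many of the variables (9). For large $j$, the partial derivative $\partial/\partial T_l^{(j)}$ with respect to those variables thus annihilates every $f_i$. It also maps $\mathcal E_0$ into itself. So it maps $\mathcal E$ into itself.

*Step 4: extraction of $y$.* Fix $\alpha$ and define the affine functions

$$\rho_{\alpha l}=\ell_{\alpha l}-\sum_k\pi_\alpha(e_k)\,b_{kl}.$$

For large $j$, equation (7) with $h=m+j+1$ and equation (8) give

$$P_\alpha^{(m+j+1-n)}-\sum_k\pi_\alpha(e_k)T_k^{(j+1)}=\sum_l\rho_{\alpha l}(y)\,T_l^{(j)}+[m-2+j].$$

The left-hand side belongs to $\mathcal E$. Differentiating with respect to $T_l^{(j)}$ yields $\rho_{\alpha l}(y)\in\mathcal E$.

Suppose that the linear forms in $y$ that belong to $\mathcal E$ have a common zero $c\ne0$. The linear part of each $\rho_{\alpha l}$ then vanishes at $c$. Writing $a_{kl}=b_{kl}(c)-b_{kl}(0)$, we obtain

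$$(\partial_c\pi_\alpha)(e_l)=\sum_ka_{kl}\,\pi_\alpha(e_k) \tag{10}$$

whenever $n_\alpha\ge2$.

If $n_\alpha=1$, the same argument shows that the right-hand side of (10) is zero. The left-hand side is then $\pi_\alpha(c)$. It is also zero, because the linear form $\pi_\alpha(y)=P_\alpha-\mu_\alpha(0)$ belongs to $\mathcal E$.

So (10) holds for all $\alpha$ and $l$, which contradicts (R2). Hence $\mathcal E$ contains every linear form in $y$. ∎

### 6.3 Proof of Theorem 6

**Lemma 14** Let $\mu_\alpha$ be polynomials over $\mathbb K$ in $K$ variables, of degree at most $n_\alpha$, satisfying (R1)–(R3). Let $u\in(t\mathbb K[[t]])^K$ be differentially independent. Let $\tilde K\le K$, and suppose that polynomials $\tilde\mu_\alpha$ in $\tilde K$ variables and $\tilde u\in(t\mathbb K[[t]])^{\tilde K}$ satisfy

$$\langle\mu_\alpha\rangle(u)=\langle\tilde\mu_\alpha\rangle(\tilde u)\quad\text{for all }\alpha.$$

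Assume one of the following:

- (a) each $\tilde\mu_\alpha$ has degree at most $n_\alpha$;
- (b) $\mathbb K=\mathbb R$ and $\tilde\mu_\alpha(x)=\mathbb E[\tilde G(x)^\alpha]$, with $\tilde G$ as in Definition 1, of any degree.

Then $\tilde K=K$ and, after relabeling, $\tilde u=u$ and $\tilde\mu_\alpha=\mu_\alpha$ for all $\alpha$.

**Proof.** *Step 1: $u$ is a rational function of $\tilde u$ and its derivatives.* The substitution $y\mapsto u$ is injective on differential polynomials. By Lemma 7, each $u_k$ therefore lies in the field generated over $\mathbb K$ by $\tilde u$ and its derivatives.

That field has differential transcendence degree at least $K$, and it has $\tilde K\le K$ differential generators. Every generating set contains a differential transcendence basis (Kolchin, 1973, Chapter II). Hence $\tilde K=K$, and $\tilde u$ is differentially independent.

Write $u_k=\Phi_k(\tilde u)$ with $\Phi_k\in\mathcal F$. By differential independence of $\tilde u$, we have the identities

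$$\langle\mu_\alpha\rangle(\Phi)=\langle\tilde\mu_\alpha\rangle\quad\text{in }\mathcal F. \tag{11}$$

*Step 2: $\Phi$ is linear.* Let $\nu\ge0$ be the highest order of a derivative on which some $\Phi_k$ depends, and let $n=n_\alpha$. The left-hand side of (11) has order at most $\nu+n-1$. A derivative of that order enters only through $\Phi^{(n-1)}$, and

$$\partial\Phi_k^{(n-1)}/\partial y_j^{(\nu+n-1)}=\partial\Phi_k/\partial y_j^{(\nu)}.$$

By (2), it follows that

$$\partial_j^{\nu+n+1}\tilde\mu_\alpha=0,\qquad \sum_k\pi_\alpha(e_k)\frac{\partial\Phi_k}{\partial y_j^{(\nu)}}=\frac{\langle\partial_j^{\nu+n}\tilde\mu_\alpha\rangle}{(\nu+n)!}. \tag{12}$$

We claim that $\tilde\mu_\alpha$ has degree at most $n$ in each variable. Under (a) this is clear. Under (b), let $\delta$ be the highest power of $x_j$ that occurs with positive probability in a given coordinate of $\tilde G$. The moment of order $2s$ of that coordinate has degree exactly $2s\delta$ in $x_j$. By (12), $2s\delta\le\nu+2sq$ for all $s$. So $\delta\le q$, which proves the claim.

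If $\nu\ge1$, the second equation in (12) therefore has a zero right-hand side. By (R1), all the $\partial\Phi_k/\partial y_j^{(\nu)}$ vanish, contrary to the choice of $\nu$. Thus $\nu=0$.

Next, $\partial_j^n\tilde\mu_\alpha$ is constant. Under (a) this is again clear. Under (b) it equals $n!\,\mathbb E[\Gamma(x)^\alpha]$, where the random polynomial $\Gamma(x)$ is the coefficient of $x_j^q$ in $\tilde G$. By (12) and the injectivity of $\langle\cdot\rangle$, these polynomials span a space of dimension at most $K$ as $\alpha$ varies. If a coordinate of $\Gamma$ depended on $x$ with positive probability, its even moments would have unbounded degree, which is impossible.

Equation (12) and (R1) now show that every $\partial\Phi_k/\partial y_j$ is constant. Since $u(0)=\tilde u(0)=0$, we get $u=C\tilde u$ for a constant matrix $C$. This matrix is invertible, because the $u_k$ are linearly independent.

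*Step 3: $C$ is a permutation matrix.* Setting $y'=y''=\dots=0$ in (11) gives $\tilde\mu_\alpha(x)=\mu_\alpha(Cx)$.

Let $c$ be the $j$th column of $C$. Differentiate (11) with respect to $y_j^{(i-1)}$, and then set $y'=y''=\dots=0$. By (2) and the invertibility of $C$,

$$\sum_lc_l\,\partial_l^i\mu_\alpha=\partial_c^i\mu_\alpha\qquad\text{for all }i\ge1.$$

Let $f(z)$ be a polynomial with $f(0)=0$, whose coefficients are themselves polynomials in $\partial_1,\dots,\partial_K$. These operators commute, so

$$\sum_lc_l\,f(\partial_l)\mu_\alpha=f(\partial_c)\mu_\alpha.$$

Choose $k$ with $c_k\ne0$, and take $f(z)=z(z-\partial_c)\prod_{l\ne k}(z-\partial_l)$. Only the term $l=k$ survives, which gives

$$\partial_{e_k-c}\,\partial_k\prod_{l\ne k}(\partial_k-\partial_l)\,\mu_\alpha=0\qquad\text{for all }\alpha.$$

By (R3), $c=e_k$. An invertible matrix whose columns are among $e_1,\dots,e_K$ is a permutation matrix. ∎

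By (3), Lemma 14(b) applies to the two representations in Theorem 6. It gives equality of the moments of the factors and of each $G(x)$. The cumulants of $U$ are those of $D$ minus those of the factors, so they agree as well. ∎

### 6.4 Proof of Theorem 8

*Part (i).* Choose $c\ne0$ with $Bc=0$ almost surely. Make three changes:

- add $\varepsilon c_k$ to the variance of the normal summand of $X_k$;
- subtract $\varepsilon\sum_kc_k$ from that of $U$;
- give $\eta$ the conditional variance $\sigma^2I-\varepsilon\sum_kc_kB_kB_k^T$ given $(A_0,B)$.

For small $\varepsilon$ this defines a representation. Conditionally on $(A_0,B)$, the characteristic function of $Y$ at $(t,s)$ is multiplied by the exponential of

$$-\frac\varepsilon2\sum_kc_k\big[(t+s^TB_k)^2-t^2-(s^TB_k)^2\big]=-\varepsilon t\,s^TBc=0.$$

We obtain a continuum of equivalent representations with different factor variances.

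*Part (ii).* In the following examples the factors are not centered. Centering them affects neither the assumptions nor the conclusions. All variables have moment generating functions near zero, denoted $M_{X_1}$, $M_V$ and so on. In each example the two representations give different variances to $U$.

*Assumption 2.* Let $X$ and $U$ be independent standard exponential variables, and let $Z=X$. Assumption 4 holds by Proposition 5(iv). The variables $\tilde X=X+U$ and $\tilde B=X/(X+U)$ are independent, a classical property of gamma distributions (see Lukacs, 1955). So $D=\tilde X$, $Z=\tilde B\tilde X$ is a second representation.

*Condition (R2).* Let $X_1=2+V_1$ and $V=V_2$, with $V_1,V_2$ as in (6) and $\varepsilon=1$. Then $X_1\ge1$. Let $g$ be the moment generating function of the distribution proportional to $x^{-1}\Pr(X_1\in dx)$, so that $M_{X_1}=g'/g'(0)$. The function $\tilde g=1/(2-g)$ is the moment generating function of a nonnegative compound geometric variable $S$, and $\tilde g'(0)=g'(0)$.

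Let $X_2=S+V$, and let $U$ be an independent copy of $S$. Put $Z=B_1X_1+X_2$, with $B_1$ uniform on $[0,1]$. Then

$$\mathbb Ee^{tD+sZ}=\frac{g(t+s)-g(t)}{s\,g'(0)}\,\tilde g(t+s)\,\tilde g(t)\,M_V(t+s)=\frac{\tilde g(t+s)-\tilde g(t)}{s\,\tilde g'(0)}\,M_V(t+s).$$

The last expression corresponds to the same loadings, with $M_{\tilde X_1}=\tilde g'/\tilde g'(0)$, $\tilde X_2=V$ and $\tilde U=0$.

Assumption 2 holds for almost every draw in (6), because finite sets of cumulants of $(X_1,X_2)$ have a density. Condition (R1) holds because the sequences $1/(n+1)$ and $1$ are linearly independent. Condition (R3) follows from the last argument in Section 6.1, which does not use the form of the distribution of $B$.

*Condition (R3).* Keep $X_1$ and $V$, and let $X_2$ be the sum of $V$ and an independent copy of $X_1$. Let $U=0$ and $Z=B_1X_1+B_2X_2$, where $(B_1,B_2)$ equals $(1,0)$ or $(0,2)$ with equal probabilities.

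Assumption 2 holds as before. We have $\pi_n(e_1)=1/2$ and $\pi_n(e_2)=2^{n-1}$. For $n\ge2$, $(\partial_c\pi_n)(e_1)=nc_1/2$ and $(\partial_c\pi_n)(e_2)=n2^{n-1}c_2$. So (R1) and (R2) hold.

Since $B_1B_2=0$,

$$M_{X_1}(t+sB_1)\,M_{X_1}(t+sB_2)=M_{X_1}(t)\,M_{X_1}\big(t+s(B_1+B_2)\big).$$

Hence the factors $(X_1,V)$, the loadings $(B_1+B_2,B_2)$ and an error $\tilde U\overset d=X_1$ give the same distribution of $Y$. ∎

### 6.5 Proof of Theorem 9

We prove (i) in the stronger form in which the factor cumulants agree up to order $qr$. Fix $p\ge qr$ and $G$. Call a vector of factor cumulants up to order $p$ *bad* if this stronger statement fails for some $(G,X,U)$ with those cumulants and some competitor.

Suppose that no $p$ has the required property. Then for every $p$ there is a $G_p$, satisfying Assumption 4 at order $r$, whose bad vectors are not contained in the zero set of any nonzero polynomial.

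Enumerate the nonzero rational polynomials in the $\kappa_{k,i}$ as $\Delta_1,\Delta_2,\dots$. For each $p$, consider those among $\Delta_1,\dots,\Delta_p$ that involve only cumulants of order at most $p$. Choose a bad vector at which their product is nonzero, together with a corresponding pair of representations.

Let $\mathcal U$ be a nonprincipal ultrafilter on the values of $p$. Let $\mathbb K$ be the field of real sequences modulo equality on a set in $\mathcal U$. The number of factors of the competitor is constant on some set in $\mathcal U$. Taking classes of coefficients defines $\mu_\alpha$, $\tilde\mu_\alpha$, $u$ and $\tilde u$ over $\mathbb K$. A polynomial equation holds in $\mathbb K$ if and only if it holds on a set in $\mathcal U$. Therefore:

- the degree bounds and the rank conditions at order $r$ hold over $\mathbb K$;
- $\langle\mu_\alpha\rangle(u)=\langle\tilde\mu_\alpha\rangle(\tilde u)$, because by (3) each coefficient of this identity holds for all large $p$;
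- the coefficients of $u$ are algebraically independent over $\mathbb Q$, because each $\Delta_j$ is nonzero for all large $p$.

By Lemmas 13 and 14(a), $\tilde K=K$ and, after one permutation, $\tilde u=u$ and $\tilde\mu_\alpha=\mu_\alpha$. The finitely many equalities for cumulants of order at most $qr$ and for $|\alpha|\le r$ then hold on a set in $\mathcal U$. On that set the cumulants of $U$ up to order $r$ agree too, by subtraction. This contradicts badness and proves (i).

For (ii), let $h>qr$ and $|\alpha|\le r$. By (2) and (3), the derivative $R_\alpha^{(h-n_\alpha)}(0)$ equals $\sum_k\pi_\alpha(e_k)\kappa_{k,h}$ plus a function of $\mu_\alpha$ and of cumulants of lower order. Since (R1) holds at order $r$, induction on $h$ shows that all factor cumulants agree. Those of $U$ follow. ∎

### 6.6 Proof of Theorem 10

Consider a competitor with $\tilde K\le K$ factors. Its factors have nonvanishing characteristic functions, since these divide that of $D$. Let $J$ be as in Section 3.1. Then $a=Mv=\tilde M\tilde v$, where $\tilde M=J\,\mathbb E\tilde B$. The components of $a$ are linearly independent, so $\tilde K=K$ and $\tilde M$ is invertible.

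Both representations satisfy (4). By (iii), the coefficients in (4) are unique, so they share $Q_0,Q_1,Q_2$ and $P$. By (ii), $Q_2$ is injective. Hence both satisfy (5) with the same $W$.

For $b=Mz$, the equation $W(b)=bb^T$ reads $\operatorname{diag}(z)=zz^T$. Its nonzero solutions are $z=e_1,\dots,e_K$. So $W$ determines the columns of $M$, and $\tilde M=M$ after relabeling.

It follows that $\tilde v=v$. The characteristic function of $X_k$ is $\exp(\mathrm i\int_0^tv_k)$, and that of $U$ is obtained by division. Finally, $r_1$ determines $\mathbb EA$ and $\mathbb EB$, and

$$\mathbb E[G(x)G(x)^T]=Q_0+Q_1(Mx)+Q_2(Mxx^TM^T).\qquad∎$$

### 6.7 Proof of Theorem 11

*Part (i).* In the population, $M^{-1}x_0$ is the vector of factor variances. So $W(x_0)$ is positive definite. The matrix $W(x)W(x_0)^{-1}$ has the simple eigenvalues $(M^{-1}x)_k/\operatorname{Var}X_k$, with eigenvectors $Me_k$. If $b=\lambda Me_k$ has unit length, then $W(b)=bb^T/\lambda$, so Step 3 returns $Me_k$.

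Every step is therefore a smooth function of finitely many sample means, near their population values. These means have finite variance. The delta method applies.

*Part (ii).* Any finite vector of moments is realized by a distribution with a bounded number of atoms (Richter, 1957). Hence $\Theta$ is semialgebraic. The moments of $Y$ up to order $p$ are a polynomial function $\Psi(\theta)$.

Let $\Theta_0$ be the set of $\theta$ with distinct factor variances such that every $\theta'\in\Theta$ with $\Psi(\theta')=\Psi(\theta)$ has $\tau(\theta')=\tau(\theta)$. This set is semialgebraic. It has full measure in $\Theta$, by Proposition 5(iii), Theorem 9 and Fubini's theorem. On $\mathcal S=\Psi(\Theta_0)$ there is a semialgebraic function $f$ with $f\circ\Psi=\tau$.

The dimension of $\mathcal S$ is the maximal rank $d$ of the Jacobian of $\Psi$. Outside a semialgebraic subset of dimension less than $d$, the set $\mathcal S$ is locally a smooth submanifold on which $f$ is smooth (Bochnak, Coste and Roy, 1998, Chapters 2 and 9). By the constant rank theorem, the preimage of the exceptional subset has empty interior. Being semialgebraic, it is a null set.

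Select $\hat s\in\mathcal S$ that minimizes the squared distance to the sample moments up to $N^{-2}$, and put $\hat\tau=f(\hat s)$. Near a regular point, projection on $\mathcal S$ is smooth, and $\hat s$ differs from the projection by $O_P(N^{-1})$. The central limit theorem and the delta method give the result. ∎

### 6.8 Proof of Theorem 12

Discard the terms with $\lambda_j=0$, $j\ge1$. Each remaining $S_j$ has all moments, because $\lambda_jS_j$ is an independent summand of $Y$. Fix one coordinate $g$ of $G$, and define the formal series

$$C_n(t)=\frac{\partial^n}{\partial s^n}\log\mathbb E\,e^{tD+sg(X)}\Big|_{s=0},\qquad n\ge1.$$

Let $a_j$ be the first entry of $\lambda_j$, and let $\kappa_{S_j}$ be the cumulant generating series of $S_j$. In the representation with constant loadings, $C_n$ is a constant plus a linear combination of derivatives of the $J$ series $\kappa_{S_j}(a_jt)$. So all the $C_n$ lie in a finitely generated module over the Noetherian ring $\mathbb R[d/dt]$. Hence there is an $n_0$ such that every $C_n$ is a linear combination of $C_1,\dots,C_{n_0}$ and their derivatives.

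On the other hand, (3) gives $C_n=F_n(u)$, where $F_n$ is the differential polynomial that expresses the $n$th cumulant of $g(X)$ in terms of the cumulants of independent factors with arbitrary means. By Assumption 2, the linear relations just found hold for the $F_n$ themselves. Differentiation does not raise total degree. So the $F_n$ have total degree at most some $\delta$, independent of $n$.

Let $q_0$ be the highest degree that occurs in $g$ with positive probability, and let $h$ be the homogeneous part of that degree. If $q_0=0$, or if $g=0$, there is nothing to prove.

Otherwise, let $\xi$ be independent of $g$, with independent normal components that may be degenerate. The $n$th cumulant of $g(\lambda\xi)$ is a polynomial in $\lambda$ of degree at most $2\delta$. Its coefficient of $\lambda^{nq_0}$ is the $n$th cumulant of $h(\xi)$. Thus $h(\xi)$ has finitely many nonzero cumulants. By the theorem of Marcinkiewicz (1939), it is normal or constant.

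Take $\xi$ standard normal. Then $h(\xi)=|\xi|^{q_0}h(\xi/|\xi|)$ is a product of independent variables, the second of which is not almost surely zero. Therefore

$$\Pr(|h(\xi)|>z)\ge c_1\exp(-c_2z^{2/q_0})$$

for large $z$, with $c_1,c_2>0$. Normality forces $q_0=1$. Write $h(x)=\sum_kb_kx_k$.

Taking $\xi=e_k$ shows that $b_k$ is normal or constant. Taking $\xi=\xi_ke_k$, with $\xi_k$ standard normal, shows that $b_k\xi_k$ has zero fourth cumulant. This means that $\mathbb Eb_k^4=(\mathbb Eb_k^2)^2$, so $|b_k|$ is constant. Hence $b_k$ is constant. ∎

## References

[1] ANSARI, A., K. JEDIDI, AND L. DUBE (2002): "Heterogeneous Factor Analysis Models: A Bayesian Approach," *Psychometrika*, 67, 49–77.

[2] BEN-MOSHE, D. (2020): "Identification of Linear Regressions with Errors in All Variables," arXiv:1404.1473.

[3] BEN-MOSHE, D., X. D'HAULTFŒUILLE, AND A. LEWBEL (2017): "Identification of Additive and Polynomial Models of Mismeasured Regressors without Instruments," *Journal of Econometrics*, 200, 207–222.

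[4] BERAN, R., AND P. HALL (1992): "Estimating Coefficient Distributions in Random Coefficient Regressions," *Annals of Statistics*, 20, 1970–1984.

[5] BOCHNAK, J., M. COSTE, AND M.-F. ROY (1998): *Real Algebraic Geometry*. Springer.

[6] BONHOMME, S., AND J.-M. ROBIN (2005): "Nonparametric Identification and Estimation of Independent Factor Models," working paper, June.

[7] BONHOMME, S., AND J.-M. ROBIN (2009): "Consistent Noisy Independent Component Analysis," *Journal of Econometrics*, 149, 12–25.

[8] BONHOMME, S., AND J.-M. ROBIN (2010): "Generalized Non-Parametric Deconvolution with an Application to Earnings Dynamics," *Review of Economic Studies*, 77, 491–533.

[9] CARDOSO, J.-F., AND A. SOULOUMIAC (1993): "Blind Beamforming for Non-Gaussian Signals," *IEE Proceedings F*, 140, 362–370.

[10] FORRÉ, P. (2026): "Foundations of Independent Component Analysis," arXiv:2608.13229.

[11] GASSIAT, É., S. LE CORFF, AND L. LEHÉRICY (2022): "Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals," *Annals of Statistics*, 50, 303–323.

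[12] HARDOUIN, C., AND M. F. SINGER (2008): "Differential Galois Theory of Linear Difference Equations," *Mathematische Annalen*, 342, 333–377.

[13] HECKMAN, J., AND E. VYTLACIL (1998): "Instrumental Variables Methods for the Correlated Random Coefficient Model," *Journal of Human Resources*, 33, 974–987.

[14] HODERLEIN, S., J. KLEMELÄ, AND E. MAMMEN (2010): "Analyzing the Random Coefficient Model Nonparametrically," *Econometric Theory*, 26, 804–837.

[15] KAGAN, A. M., YU. V. LINNIK, AND C. R. RAO (1973): *Characterization Problems in Mathematical Statistics*. Wiley.

[16] KELDERMAN, H., AND P. C. M. MOLENAAR (2007): "The Effect of Individual Differences in Factor Loadings on the Standard Factor Model," *Multivariate Behavioral Research*, 42, 435–456.

[17] KOLCHIN, E. R. (1973): *Differential Algebra and Algebraic Groups*. Academic Press.

[18] KOTLARSKI, I. (1967): "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.

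[19] LI, T., AND Q. VUONG (1998): "Nonparametric Estimation of the Measurement Error Model Using Multiple Indicators," *Journal of Multivariate Analysis*, 65, 139–165.

[20] LJUNG, L., AND T. GLAD (1994): "On Global Identifiability for Arbitrary Model Parametrizations," *Automatica*, 30, 265–276.

[21] LUKACS, E. (1955): "A Characterization of the Gamma Distribution," *Annals of Mathematical Statistics*, 26, 319–324.

[22] MARCINKIEWICZ, J. (1939): "Sur une propriété de la loi de Gauss," *Mathematische Zeitschrift*, 44, 612–618.

[23] MORRIS, C. N. (1982): "Natural Exponential Families with Quadratic Variance Functions," *Annals of Statistics*, 10, 65–80.

[24] REIERSØL, O. (1950): "Identifiability of a Linear Relation between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

[25] RICHTER, H. (1957): "Parameterfreie Abschätzung und Realisierung von Erwartungswerten," *Blätter der DGVFM*, 3, 147–162.

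[26] SCHENNACH, S. M., AND Y. HU (2013): "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

[27] SZÉKELY, G. J., AND C. R. RAO (2000): "Identifiability of Distributions of Independent Random Variables by Linear Combinations and Moments," *Sankhyā A*, 62, 193–202.

[28] WANG, K., AND A. SEIGAL (2024): "Identifiability of Overcomplete Independent Component Analysis," arXiv:2401.14709.
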